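# One Periodic Term Corrects the Saddlepoint Approximation under Moment Conditions Alone—Applications to Information Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddlepoint approximation of the cumulative distribution function (CDF) of a sum of independent random variables is corrected by one periodic term. The remaining error is bounded using only moments of the exponentially tilted summands, with no lattice, non-lattice or Cramér condition. Consider $n$ identically distributed summands. Suppose that the standardized third absolute moment of the tilted law is bounded, and so is the product of its standard deviation and the saddlepoint. Then there is a bounded period for which the relative error on the tail probability is $O(n^{-1/5}\ln^2 n)$, uniformly in the distribution. A $J$-point version of the correction gives $O(n^{-J/(2J+3)}\ln^2 n)$. Without tilting, bounded kurtosis gives an Esseen expansion with uniform remainder $O(n^{-2/3}\ln^2 n)$. None of these exponents can be improved with bounded periods. The period is constructed in the proof, and the constants are not computed. The dependence testing (DT) bound and the optimized meta converse (MC) bound are also approximated by an explicit formula. Its relative error is $O(n^{-1/2})$ when the saddlepoint stays inside $(-1,0)$ and the tilted information density is non-degenerate.

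## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent real random variables. Let $F$ and $K$ be the CDF and the cumulant generating function of
$$X_n=Y_1+\dots+Y_n .$$
The problem studied here is to approximate the tails of $F$ with a small *relative* error, when nothing is known about the arithmetic structure or the smoothness of the summands.

Let $\theta$ solve $K'(\theta)=a$, put $\sigma^2=K''(\theta)$, and let $Q$ be the complementary CDF of the standard Gaussian law. The saddlepoint approximation of $F(a)$ is [1,2]
$$\hat F(a)=\mathbb 1_{\{\theta>0\}}+(-1)^{\mathbb 1_{\{\theta>0\}}}\,e^{K(\theta)-\theta a+\theta^2\sigma^2/2}\,Q(|\theta|\sigma).$$
For independent and identically distributed (i.i.d.) summands, Anade, Gorce, Mary and Perlaza [1] proved that
$$|F(a)-\hat F(a)|\le \frac{2\xi}{\sqrt n}\,e^{K(\theta)-\theta a},\tag{1}$$
where $\xi$ depends only on the standardized third absolute moment of the tilted law. For fixed $\theta\neq0$, however, the right-hand side of (1) has the same order as the tail probability itself. Lattice laws show that this order is unavoidable for $\hat F$.

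The classical remedy is to distinguish two cases. Esseen's expansion [3] and the Bahadur–Rao theorem [4] each give one formula for lattice laws and another for non-lattice laws. The non-lattice formulas do not hold uniformly, because a non-lattice law can be arbitrarily close to a lattice law. Under moment conditions alone, the distance to the Edgeworth expansion therefore remains of order $n^{-1/2}$ [5].

Several works go beyond this dichotomy. The closest is that of Chistyakov [6], who obtained an expansion for general independent summands with three moments. It gives the Berry–Esseen inequality with Esseen's constant and a remainder of order $L^{40/39}$ up to logarithms, where $L$ is the Lyapunov ratio. Dolgopyat and Fernando [7] treat generic laws with finite support, and He and Cheng [8] treat laws close to a two-point law. Niu et al. [9] bound the relative error of a saddlepoint formula without Cramér's condition, in the range of moderate deviations.

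### 1.1. Contributions

The main result (Theorem 2) shows that a single formula covers lattice laws, non-lattice laws and everything in between. In its simplest form, the formula is
$$F(a)\approx\hat F(a)-\frac{1}{\sigma\sqrt{2\pi}}\sum_{k\ne0}\frac{e^{K(z_k)-z_ka}}{z_k},\qquad z_k=\theta+\frac{2\pi i k}{h},\tag{2}$$
where $e^{K(z)}=\mathbb E[e^{zX_n}]$. The period $h$ is adapted to the tilted summands, which need not lie on any lattice. When $h=0$, the sum is omitted.

In the large deviation regime, the factor $n^{-1/2}$ in (1) becomes $n^{-7/10}\ln^2n$, and the bound still involves only the third tilted moment. With $J$ quadrature points around each $z_k$, the exponent tends to $1$ as $J$ grows. The summands need not be identically distributed. Theorem 1 is the corresponding refinement of the normal approximation, and Theorem 3 shows that the exponents are sharp.

The proof has three steps.

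1. The peaks of the characteristic function of the tilted sum are counted. Beyond the frequency at which they become sparse, they can be removed by smoothing.
2. Below that frequency, the peaks are numerous enough to lie near one arithmetic progression. Hence all but a few summands lie very close to a common lattice.
3. The span of this lattice is adjusted by a linear regression. The position of $X_n$ on the scale $\sigma$ is then almost independent of its residue modulo $h$.

The separation of rare and frequent values goes back to Kolmogorov [10]. The use of sumsets of level sets of a characteristic function is due to Halász [11]. Step 2 is in the spirit of the inverse theorems of Arak [12] and of Nguyen and Vu [13], although these are not invoked.

### 1.2. Applications

Exact asymptotics of finite blocklength bounds usually either exclude lattice information densities or treat them separately [14–17]. Section 3 removes this distinction for the DT and MC bounds of [18], which are the bounds studied in [1]. For lattice laws, summation over equally spaced saddlepoints is a standard device [19]. The formulas below extend it to arbitrary laws with a uniform error bound.

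## 2. Sums of Independent Random Variables

Fix $\theta\in\mathbb R$ with $K(\theta)<\infty$. Let $\mathbb E_\theta$ denote expectation under the tilted law, whose density is $e^{\theta X_n-K(\theta)}$. The summands remain independent under this law. Let $\mu$ and $\sigma^2>0$ be the tilted mean and variance of $X_n$. For a real $m\ge3$, assume that
$$L\triangleq\Big(\sigma^{-m}\sum_{j=1}^n\mathbb E_\theta\big|Y_j-\mathbb E_\theta Y_j\big|^m\Big)^{1/(m-2)}$$
is finite. For i.i.d. summands with bounded standardized $m$-th tilted moment, $L$ is of order $n^{-1/2}$. Put
$$x=\frac{a-\mu}{\sigma},\qquad \ell=\ln\Big(e+\frac1L\Big),\qquad \gamma_q=\frac{q(m-2)}{q(m-2)+m}.$$

For $h>0$, let $g_{\theta,h}$ be the $h$-periodic function given on $(0,h]$ by
$$g_{\theta,h}(y)=\frac{h\,e^{-\theta y}}{1-e^{-\theta h}}-\frac1\theta\quad(\theta\ne0),\qquad g_{0,h}(y)=\frac h2-y .$$
Set $g_{\theta,0}=0$. The standard Gaussian density is denoted by $\phi$.

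### 2.1. Error Induced by the Corrected Normal Approximation

**Theorem 1.** *Let $\theta=0$ and $m=4$, and let $\kappa_3=\sigma^{-3}\mathbb E(X_n-\mu)^3$. There is an $h\in[0,C\sigma L]$ such that, for all $a\in\mathbb R$,*
$$\Big|F(a)-1+Q(x)-\frac{\kappa_3}{6}(1-x^2)\phi(x)+\frac{\phi(x)}{\sigma}\,\mathbb E\big[g_{0,h}(X_n-a)\big]\Big|\le C\,L^{4/3}\ell^2,\tag{3}$$
*where $C$ is an absolute constant.*

**Proof.** See Appendix A. ∎

For i.i.d. summands with kurtosis $\beta_4$, the right-hand side is $C(\beta_4/n)^{2/3}\ell^2$.

### 2.2. Error Induced by the Corrected Saddlepoint Approximation

Replacing the tilted law of $X_n$ by a Gaussian law gives the approximation of [1],
$$\eta(\theta,a)=\mathbb 1_{\{\theta>0\}}+(-1)^{\mathbb 1_{\{\theta>0\}}}e^{K(\theta)-\theta\mu+\theta^2\sigma^2/2}\,Q\big((-1)^{\mathbb 1_{\{\theta\le0\}}}(x+\theta\sigma)\big).$$
It equals $\hat F(a)$ when $\mu=a$.

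Let $s_1,\dots,s_J$ and $w_1,\dots,w_J$ be the nodes and weights of the Gauss–Hermite rule for $\phi$. This rule is symmetric and is exact for polynomials of degree less than $2J$. Define $w(y)=\sum_l w_le^{s_l^2/2}\cos(s_ly)$ and
$$\tilde F_h(\theta,a)\triangleq\eta(\theta,a)-\frac{e^{K(\theta)-\theta a}}{\sigma\sqrt{2\pi}}\;\mathbb E_\theta\Big[w\Big(\frac{X_n-a}{\sigma}\Big)\,g_{\theta,h}(X_n-a)\Big].$$
For $J=1$, $w\equiv1$ and the expectation depends only on $X_n$ modulo $h$. If also $\mu=a$, expanding $g_{\theta,h}$ in a Fourier series gives (2). The series is summed symmetrically, and this identity holds whenever $X_n-a$ has no atom in $h\mathbb Z$.

**Theorem 2.** *Let $m\ge3$, $J\ge1$ and $\gamma=\gamma_{2J}$. There is an $h\in[0,C\sigma L]$ such that, for all $a\in\mathbb R$,*
$$\big|F(a)-\tilde F_h(\theta,a)\big|\le C\,e^{K(\theta)-\theta a}\,L\,\Big(\frac{1}{1+|\theta|\sigma}+L^{\gamma}\ell^2+|x|^{2J}\Big).\tag{4}$$
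*The constant $C$ depends only on $(m,J)$. The period depends only on $(m,J)$ and the tilted laws of the summands.*

At the saddlepoint, $x=0$, and (4) gives a bound on the relative error.

**Corollary 1.** *Assume that $\mu=a$ and $|\theta|\sigma L\le B$. Let $p=\mathbb P[X_n>a]$ if $\theta>0$, and $p=\mathbb P[X_n<a]$ otherwise. There are $c,C,L_0>0$, depending only on $(m,J,B)$, such that $L\le L_0$ implies*
$$p\ge\frac{c\,e^{K(\theta)-\theta a}}{1+|\theta|\sigma}\qquad\text{and}\qquad\big|F(a)-\tilde F_h(\theta,a)\big|\le C\,L^\gamma\ell^2\,p .\tag{5}$$

**Proof.** Both statements are proved in Appendix A. ∎

For i.i.d. summands, $|\theta|\sigma L$ does not depend on $n$. Up to the factor $\ln^2n$, the relative error is then as follows.

| | $m=3$ | $m=4$ | limit $m\to\infty$ |
|---|---|---|---|
| $J=1$ | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-1/3}$ |
| general $J$ | $n^{-J/(2J+3)}$ | $n^{-J/(2J+2)}$ | $n^{-J/(2J+1)}$ |

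### 2.3. Examples

**Example 1 (Nearly lattice law).** Let each $Y_j$ be a Bernoulli variable plus an independent Gaussian variable of variance $s^2/n$. With $h=1$,
$$|e^{K(z_k)}|=e^{K(\theta)}e^{-2\pi^2k^2s^2}.$$
As $s$ increases from $0$, formula (2) thus passes from a lattice formula to a non-lattice one.

**Example 2 (Four atoms).** Let the tilted summands take the values $\pm1$ and, rarely, two large values that lie slightly off the integers. The period that fits the frequent values then differs from the period that fits the whole sum. This conflict gives the following lower bounds.

**Theorem 3.** *Fix $m\ge3$ and $J\ge1$, and let $\gamma=\gamma_{2J}$. There are $c,C>0$ such that the following hold for all large even $n$.*

*(a) There is a law with four atoms whose tilt at $\theta=1$ has variance in $[1,2]$ and $m$-th absolute moment at most $C$, with this property. For $n$ i.i.d. summands and every $h\in[0,cn^{(1-\gamma)/2}]$, some $a$ satisfies*
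$$\big|F(a)-\tilde F_h(1,a)\big|\ge c\,e^{K(1)-a}\,n^{-1/2}\big(n^{-\gamma/2}+|x|^{2J}\big).$$

*(b) There is a law with four atoms, variance in $[1,2]$ and kurtosis at most $C$, with this property. For $n$ i.i.d. summands and every $h\in[0,cn^{1/3}]$, the left-hand side of (3) is at least $cn^{-2/3}$ for some $a$.*

**Proof.** See Appendix D. ∎

For these laws, the periods supplied by Theorems 1 and 2 are bounded. The exponents are therefore sharp even among much longer periods.

## 3. Application to Information Theory: Channel Coding

### 3.1. System Model

Consider a memoryless channel $P_{Y|X}$. Let $\lambda^*(n,M)$ be the minimum average decoding error probability of a code with $M$ codewords and blocklength $n$. Fix an input law $P_X$ and an output law $Q_Y$ that dominates every $P_{Y|X=x}$. Under $P_XP_{Y|X}$, define
$$\iota=\ln\frac{\mathrm dP_{Y|X}}{\mathrm dQ_Y}(Y|X),\qquad\varphi(z)=\mathbb E[e^{z\iota}].$$
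Let $X_n$ now be the sum of $n$ independent copies of $\iota$, and put
$$T(a)\triangleq\mathbb E\big[\min\{1,e^{a-X_n}\}\big]=\mathbb P[X_n\le a]+e^a\,\mathbb E\big[e^{-X_n}\mathbb 1_{\{X_n>a\}}\big].\tag{6}$$

Let $\theta$ solve $n(\ln\varphi)'(\theta)=a$, and let $V=(\ln\varphi)''(\theta)$. Given $\kappa>0$, the threshold $a$ is called *$\kappa$-regular* if such a $\theta$ exists and
$$\kappa\le-\theta\le1-\kappa,\qquad V\ge\kappa,\qquad\varphi(\theta)\ge\kappa .$$
Since $\varphi\le1$ on $[-1,0]$, regularity gives $\mathbb E_\theta e^{\kappa|\iota|}\le2/\kappa$. All tilted moments are then bounded in terms of $\kappa$.

Up to normalization, the two terms in (6) are tails of i.i.d. sums with the same tilted law. Corollary 1 therefore approximates each of them, with the same period, to relative error $O(n^{-J/(2J+1)+\delta})$ for any $\delta>0$. Their sum is the expectation of a continuous function, and for it the period can be bypassed, as shown next.

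### 3.2. Dependence Testing Bound

When $Q_Y$ is the output law induced by $P_X$, the DT bound [18] reads $\lambda^*(n,M)\le T(\ln\frac{M-1}2)$.

Let $\mathcal Z$ be the set of points $z=\theta+it$ at which $t\mapsto|\varphi(\theta+it)|$ has a local maximum of height at least $(1-n^{-1/2})\varphi(\theta)$. Define
$$\tilde T(a)\triangleq\frac1{\sqrt{2\pi nV}}\sum_{z\in\mathcal Z}\frac{\varphi(z)^ne^{-za}}{-z(1+z)} .$$

**Theorem 4.** *There are $C$ and $n_0$, depending only on $\kappa$, such that for $n\ge n_0$ and every $\kappa$-regular $a$, the series converges absolutely and*
$$|T(a)-\tilde T(a)|\le Cn^{-1/2}\,\mathbb P[X_n<a]\le Cn^{-1/2}\,T(a).$$

**Proof.** See Appendix E. ∎

### 3.3. Meta Converse Bound

Suppose that the law of $\iota$ given $X=x$ does not depend on $x$. This holds for the three channels of [1]: the binary symmetric channel, and the Gaussian and symmetric $\alpha$-stable channels with antipodal inputs. In each case $Q_Y$ is induced by the uniform input. The MC bound [1,18] then reads
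$$\lambda^*(n,M)\ge\lambda_{\mathrm{MC}}\triangleq\sup_a\big(T(a)-e^a/M\big).$$

**Corollary 2.** *If the supremum is attained at a $\kappa$-regular $a$ and $n\ge n_0$, then*
$$\big|\lambda_{\mathrm{MC}}-\big(\tilde T(a)-e^a/M\big)\big|\le Cn^{-1/2}\lambda_{\mathrm{MC}} .$$

**Proof.** At a maximizer the left derivative is nonnegative, so $\mathbb E[e^{-X_n}\mathbb 1_{\{X_n\ge a\}}]\ge1/M$. Hence $\lambda_{\mathrm{MC}}\ge\mathbb P[X_n<a]$, and Theorem 4 applies. ∎

## 4. Discussion and Further Work

In the large deviation regime, the error allowed by (1) is, to leading order and after normalization, a periodic function of the threshold. This holds for every distribution with a bounded standardized third tilted moment.

Three limitations remain. The constants have not been evaluated, so the results do not yet replace (1) as a numerical certificate. The period comes from the construction in Appendix B and has no closed form. Finally, it is not known whether the factor $\ell^2$ can be removed, or whether periods longer than those in Theorem 3 give better exponents.

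## Appendix A. Proofs of Theorems 1 and 2 and of Corollary 1

In Appendices A–C, $Z_1,\dots,Z_n$ are independent and centered, with
$$\sum_j\mathbb EZ_j^2=1,\qquad\sum_j\mathbb E|Z_j|^m\le L^{m-2}.$$
Hölder's inequality gives $\sum_j\mathbb E|Z_j|^3\le L$. Let $S=\sum_jZ_j$ and $\chi(t)=\mathbb Ee^{itS}$, and let $\zeta$ be standard Gaussian. Fix $q\in\{1,2J\}$ and put
$$\varepsilon=L^{\gamma_q},\qquad t_0=\frac1{4L},\qquad\Lambda=12\ln\frac1L .$$
Constants depend only on $(m,q)$, and $L$ is assumed small in terms of $(m,q)$. For larger $L$, (3) and (4) hold trivially with $h=0$.

Let $f_\tau(y)=e^{-\tau y}(\mathbb 1_{\{y>0\}}-\mathbb 1_{\{\tau\le0\}})$. For $\tau\ne0$, this function has total variation $2$ and Fourier transform $1/(\tau+it)$. Moreover,
$$g_{\tau,h}(y)=h\sum_{k\in\mathbb Z}f_\tau(y+kh)-\int f_\tau,\qquad\text{so that}\quad|g_{\tau,h}|\le2h.\tag{A1}$$

Two quadrature rules are used:

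- For $q=2J$, the nodes are $s_l$, the coefficients are $c_l(x)=(2\pi)^{-1/2}w_le^{s_l^2/2-is_lx}$, and $d(x)=|x|^q$.
- For $q=1$, there is one node $s_1=0$, with $c_1(x)=\phi(x)$ and $d(x)=0$.

Define
$$\Pi(x)=\sum_lc_l(x)\,\mathbb E\big[e^{is_lS}g_{\tau,h}(S-x)\big],\qquad I(x)=\frac1{2\pi}\int_{|t|\le t_0/4}\frac{e^{-itx}\chi(t)}{\tau+it}\,\mathrm dt .$$

**Proposition A1.** *There is an $h\in[0,CL]$ such that, for all $\tau\neq0$ and all $x$,*
$$\big|\mathbb Ef_\tau(S-x)-I(x)-\Pi(x)\big|\le CL\big(\varepsilon\Lambda^2+d(x)\big).$$

The proposition is proved in Appendices B and C. It is applied to $Z_j=(Y_j-\mathbb E_\theta Y_j)/\sigma$ under the tilted law, with $\tau=\theta\sigma$. The period in the theorems is $\sigma h$.

**Proof of Theorem 2.** A change of measure gives
$$F(a)=\mathbb 1_{\{\theta>0\}}-e^{K(\theta)-\theta a}\,\mathbb Ef_\tau(S-x),$$
and $\eta(\theta,a)$ is the same expression with $\zeta$ in place of $S$. For $|t|\le t_0$, one has $|\chi(t)-e^{-t^2/2}|\le16L|t|^3e^{-t^2/3}$ [20, Ch. V, Lemma 1]. Hence
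$$|I(x)-\mathbb Ef_\tau(\zeta-x)|\le \frac{CL}{1+|\tau|}.$$
Proposition A1 with $q=2J$ now gives (4). The case $\theta=0$ follows by letting $\tau\uparrow0$, since $h$ does not depend on $\tau$. ∎

**Proof of Theorem 1.** Here $q=1$ and $\gamma_1=1/3$. For $|t|\le t_0$,
$$\big|\chi(t)-e^{-t^2/2}\big(1+\kappa_3(it)^3/6\big)\big|\le CL^2(t^4+t^6)e^{-ct^2}.$$
For $|t|\le L^{-1/3}$, this is Taylor's formula for $\ln\chi$. For larger $|t|$, it follows from $L^2t^6\ge1$ and the bound quoted above. Thus $I(x)$ differs by $O(L^2)$ from the integral of $f_\tau(\cdot-x)$ against the Edgeworth density, uniformly in $\tau$. Apply Proposition A1 and let $\tau\uparrow0$. ∎

**Proof of Corollary 1.** Use Theorem 2 with $J=1$. When $\theta\le0$, use it at thresholds increasing to $a$. Since $(1+|\tau|)L\le B+1$,
$$p\,e^{\theta a-K(\theta)}\ge e^{\tau^2/2}Q(|\tau|)+\frac{\inf(\pm g_{\tau,h})}{\sqrt{2\pi}}-\frac{o(1)}{1+|\tau|}\qquad(L\to0),$$
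with the plus sign if and only if $\theta>0$. The first term is at least $c_1/(1+|\tau|)$ for an absolute $c_1>0$.

If $(1+|\tau|)h\le c_1/4$, the lower bound in (5) follows from $|g_{\tau,h}|\le2h$. Otherwise $|\tau|\ge c/L$, and the first term equals $(1+o(1))/(|\tau|\sqrt{2\pi})$. The lower bound then follows from
$$\pm g_{\tau,h}+\frac1{|\tau|}\ge\frac h{e^{|\tau|h}-1}\ge\frac{e^{-CB}}{|\tau|}.$$
Dividing (4) by this lower bound gives the second inequality in (5). ∎

## Appendix B. Construction of the Period

Put
$$\rho=\Big(\frac L\varepsilon\Big)^{1-2/m},\quad N=\frac1{\varepsilon\Lambda^{3/2}},\quad D=N\sqrt\Lambda,\quad s_0=\frac1{4\varepsilon},\quad T=\frac NL .$$
Then $\rho^q=\varepsilon\le\rho$. As $L\to0$, one has $1\ll N\ll D\ll s_0\ll t_0\ll T\le L^{-2}$.

A *selection* is a family $B=(B_j)$ of Borel sets such that, for each $j$, either $B_j=\emptyset$ or $p_j\triangleq\mathbb P[Z_j\notin B_j]\le1/2$. Its *cost* is $\sum_j\min\{1,2p_j\}$. It is *admissible* if its cost is at most $\varepsilon^{-2}$. With $Z_j'$ an independent copy of $Z_j$, set
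$$\psi_B(t)=\sum_j\mathbb E\big[\big(1-\cos t(Z_j-Z_j')\big)\mathbb 1_{\{Z_j,Z_j'\in B_j\}}\big].$$
Write $\psi$ when every $B_j=\mathbb R$. Then $\psi_B\le\psi$ and $|\chi|\le e^{-\psi/2}$. By Minkowski's inequality, $\sqrt{\psi_B}$ is subadditive. It is also even and at most $|t|$, and hence $1$-Lipschitz.

For admissible $B$, Hölder's inequality gives
$$\sum_j\mathbb E\big[Z_j^2\mathbb 1_{\{Z_j\notin B_j\}}\big]\le\rho^2,\qquad\sum_jp_j\,\mathbb EZ_j^2\le\rho^2 .\tag{A2}$$
Consequently,
$$\tfrac12\sum_j\mathbb E\big[(Z_j-Z_j')^2\mathbb 1_{\{Z_j,Z_j'\in B_j\}}\big]\ge1-2\rho^2 .\tag{A3}$$
Together with $1-\cos y\ge y^2/2-|y|^3/6$, this yields
$$\psi_B(t)\ge t^2/4\qquad\text{for }|t|\le t_0.\tag{A4}$$

Assume that $\psi(t)>\Lambda$ for all large $t$. This assumption is removed at the end of Appendix C. Let $\nu(u)$ be the largest number of points of $\{t\in[0,u]:\psi(t)\le\Lambda\}$ with mutual distances exceeding $t_0$. Let $U=2^kT$, where $k\ge0$ is the least integer with $\nu(2^kT)\le2^{k+1}$. By minimality,
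$$U/T\le\nu(U)\le2U/T.\tag{A5}$$

Define $A_B=\{t\in[-U,U]:\psi_B(t)\le\Lambda\}$. This set is compact and symmetric, and it contains $0$. Its $j$-fold sumset is written $jA_B$.

**Lemma A1.** *Let $B$ be admissible, with $\max A_B>t_0$. There is an $\omega\in[t_0,\min\{2T,U\}]$ such that:*

*(i) for $j\le70N$, every point of $jA_B$ is within $O(D)$ of $\omega\mathbb Z$;*

*(ii) every $u\in\omega\mathbb Z\cap[-2U,2U]$ is within $O(D)$ of $jA_B$ for some $j\le70N$. In particular, $\psi_B(u)\le CD^2$.*

**Proof.** Write $A=A_B$, $t_*=\max A$ and $\|y\|=\operatorname{dist}(y,t_*\mathbb Z)$. If $y\in jA$, subtracting the nearest multiple of $t_*$ gives a point of $2jA$. Subadditivity and (A4) then give the gap property
$$y\in jA,\quad\|y\|\le t_0\quad\Longrightarrow\quad\|y\|\le4j\sqrt\Lambda.\tag{A6}$$

Distances are now taken on the circle $\mathbb R/t_*\mathbb Z$. Let $n_j$ be the largest number of points of $jA$ with mutual distances exceeding $t_0$. Then
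$$\frac U{2T}\le\max\{1,\nu(U)-1\}\le n_1\le n_j\le\frac{t_*}{t_0}.$$
In particular, $n_j\le8Nn_1$ and $U\le8Nt_*$.

Suppose that some $y\in(j+2)A$ is farther than $t_0$ from $(j+1)A$. Then $y+A$ is farther than $t_0$ from $jA$, so $n_{j+3}\ge n_j+n_1$. Along $j=1,4,7,\dots$, this can occur at most $8N-1$ times. Hence there is an $r\le24N$ such that $(r+1)A$ lies within $t_0$ of $rA$. By (A6), it lies within $O(D)$ of $rA$.

It follows by induction that $jA$ lies within $4(j+r)\sqrt\Lambda$ of $rA$ for all $j\le70N$. Indeed, adding one element of $A$ leaves a distance $O(D)<t_0$, and (A6) restores the stated bound.

By (A6), the relation $\|y-y'\|\le t_0$ divides $rA$ into $n_r$ classes, each of diameter $O(D)$. Choose a representative $y_\alpha$ of each class $\alpha$. Let $\alpha+\beta$ be the unique class within $O(D)$ of $y_\alpha+y_\beta$. Since $D\ll t_0$, the classes form a finite abelian group.

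Let $e(\alpha,\beta)=O(D)$ be the real number congruent to $y_\alpha+y_\beta-y_{\alpha+\beta}$ modulo $t_*$. The identity
$$e(\alpha,\beta)+e(\alpha+\beta,\beta')=e(\alpha,\beta+\beta')+e(\beta,\beta')$$
holds modulo $t_*$. It holds exactly, because all its terms are $O(D)$. Let $\bar e(\alpha)$ be the average of $e(\alpha,\cdot)$. Averaging the identity over $\beta'$ gives
$$e(\alpha,\beta)=\bar e(\alpha)+\bar e(\beta)-\bar e(\alpha+\beta).$$
Thus $\alpha\mapsto y_\alpha-\bar e(\alpha)$ is an injective homomorphism into the circle. Its image is generated by $\omega=t_*/n_r$, which lies in the stated range. This proves (i).

Finally, each $u$ in (ii) is within $O(D)$ of a real number $y+kt_*$, with $y\in rA$ and $|k|\le r+16N+1$. This number belongs to $jA$ for some $j\le70N$. ∎

For nonempty $B_j$, let $V_j$ have the law of $Z_j$ given $Z_j\in B_j$. Sums involving $V_j$ run over these indices only.

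**Lemma A2.** *One of the following holds.*

*(I) $U=T$, and $\psi(t)>\Lambda$ for $s_0\le|t|\le U$.*

*(II) There are an admissible selection $B$ and a number $\omega=2\pi/h\in[t_0/2,\min\{3T,2U\}]$ such that:*

- *(a) $|V_j|\le\varepsilon$, and $V_j-R_j$ lies in a fixed coset of $h\mathbb Z$, where $R_j$ is a function of $V_j$ with $|R_j|\le2/U$;*
- *(b) $\sum_j(1-p_j)\operatorname{Cov}(R_j,V_j)=0$ and $b^2\triangleq\sum_j(1-p_j)\operatorname{Var}R_j\le CD^2/U^2$;*
- *(c) $\psi_B(t)>\Lambda$ whenever $|t|\le U$ and $\operatorname{dist}(t,\omega\mathbb Z)\ge s_0$.*

**Proof.** Throughout, a set of probability below $1/2$ is replaced by $\emptyset$. This does not change the cost.

Start with $B_j=[-\varepsilon,\varepsilon]$. The cost is at most $2L^{m-2}\varepsilon^{-m}=o(\varepsilon^{-2})$. If $\max A_B\le t_0$, then $\nu(U)=1$, and (I) follows from (A4) and (A5).

*One round.* Otherwise, let $\omega_0=2\pi/h_0$ be given by Lemma A1, and put $k_0=\lfloor2U/\omega_0\rfloor$. For all real $y$,
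$$\frac1{k_0}\sum_{k=1}^{k_0}(1-\cos k\omega_0y)\ge c\min\big\{1,U^2\operatorname{dist}(y,h_0\mathbb Z)^2\big\}.\tag{A7}$$
To see this, put $v=\omega_0\operatorname{dist}(y,h_0\mathbb Z)$. If $k_0v\le\pi$, use $1-\cos kv\ge2k^2v^2/\pi^2$. If $k_0v>\pi$, the sum of the cosines is at most $\pi/(2v)<k_0/2$.

By (A7) and Lemma A1(ii),
$$\sum_j\mathbb P\big[Z_j,Z_j'\in B_j,\ \operatorname{dist}(Z_j-Z_j',h_0\mathbb Z)>1/U\big]\le CD^2 .$$
Each nonempty $B_j$ has probability at least $1/2$. By Fubini's theorem, there are therefore numbers $a_j$ such that replacing $B_j$ by
$$B_j'=B_j\cap\big(a_j+h_0\mathbb Z+[-1/U,1/U]\big)$$
raises the cost by at most $CD^2=C\varepsilon^{-2}\Lambda^{-2}$. Stop if $A_{B'}$ lies within $t_0$ of $\omega_0\mathbb Z$. Otherwise, perform another round starting from $B'$.

*Termination.* Suppose that $t\in A_{B'}$ is farther than $t_0$ from $\omega_0\mathbb Z$, and let $\omega_0'$ be the next frequency. Since $A_B\subset A_{B'}$, Lemma A1 shows that $t$ and its two neighbours in $\omega_0\mathbb Z$ are all within $O(D)$ of $\omega_0'\mathbb Z$. Hence $2\omega_0'\le\omega_0+O(D)$, and $\omega_0'\le0.6\,\omega_0$. All frequencies lie in $[t_0,8Nt_0]$, so there are at most $\Lambda$ rounds. In particular, every selection encountered is admissible.

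Let $B$ be the final selection and $\omega_0$ the final frequency. Then $\psi_B\le CD^2$ on $\omega_0\mathbb Z\cap[-2U,2U]$. By the stopping rule and (A4), $A_B$ lies within $O(D)$ of $\omega_0\mathbb Z$.

*Regression.* Write $V_j\in a_j+h_0\mathbb Z+R_j^0$ with $|R_j^0|\le1/U$. Since $2/U<h_0/2$, (A7) gives
$$\sum_j(1-p_j)\operatorname{Var}R_j^0\le CD^2/U^2.$$
By (A3), $\bar v\triangleq\sum_j(1-p_j)\operatorname{Var}V_j$ lies in $[1-2\rho^2,1]$. Define
$$\beta=\frac1{\bar v}\sum_j(1-p_j)\operatorname{Cov}(R_j^0,V_j),\qquad R_j=\frac{R_j^0-\beta V_j}{1-\beta},\qquad h=\frac{h_0}{1-\beta}.$$
Then $|\beta|\le CD/U$ and $V_j-R_j=(V_j-R^0_j)/(1-\beta)$. Since $D\varepsilon=1/\Lambda$, properties (a) and (b) follow. The points of $\omega_0\mathbb Z\cap[-2U,2U]$ move by $O(D)\ll s_0$, which gives (c). ∎

## Appendix C. Proof of Proposition A1

In case (I) of Lemma A2, take $h=0$ and $\omega=\infty$, with $\omega\mathbb Z=\{0\}$. The next two lemmas concern case (II).

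Represent $Z_j=\delta_jV_j+(1-\delta_j)W_j$. Here $\delta_j$ is Bernoulli with mean $1-p_j$, $W_j$ has the law of $Z_j$ given $Z_j\notin B_j$, and all these variables are independent. Let $\mathcal F$ be generated by the $\delta_j$ and the $W_j$. Put
$$\chi_{\mathcal F}(t)=\mathbb E[e^{itS}\mid\mathcal F],\qquad\Delta(u,s)=\big|\chi_{\mathcal F}(u+s)-\chi_{\mathcal F}(u)\chi_{\mathcal F}(s)\big| .$$

**Lemma A3.** *Let $u\in\omega\mathbb Z$ with $|u|\le U/8$. For $|s|\le s_0$,*
$$\mathbb E|\chi_{\mathcal F}(u+s)|\le e^{-cs^2},\qquad\mathbb E\Delta(u,s)\le C\varepsilon\,b|u|\,e^{-c(b^2u^2+s^2)}.\tag{A8}$$
*For $s_0\le|s|\le\omega/2$,*
$$\mathbb E|\chi_{\mathcal F}(u+s)|\le L^6,\qquad\mathbb E\Delta(u,s)\le CL^3\sqrt{D|u|/U}.\tag{A9}$$

**Proof.** Let $r_j$ and $y_j$ be $R_j$ and $V_j$ minus their means. Let $b_j$ and $\sigma_j\le\varepsilon$ be their standard deviations, and put $\alpha_j(u,s)=\mathbb Ee^{i(ur_j+sy_j)}$. Because $e^{iu(V_j-R_j)}$ is constant,
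$$|\chi_{\mathcal F}(u+s)|=\prod_{\delta_j=1}|\alpha_j(u,s)|,\qquad\Delta=\Big|\prod_{\delta_j=1}\alpha_j(u,s)-\prod_{\delta_j=1}\alpha_j(u,0)\alpha_j(0,s)\Big| .\tag{A10}$$

Let $|s|\le s_0$. Then $|uR_j+sV_j|\le1/2$. Hence $|\alpha_j-1|\le1/8$ and
$$|\alpha_j(u,s)|\le\exp\big(-\operatorname{Var}(ur_j+sy_j)/3\big).$$
By Lemma A2(b), $\sum_j(1-p_j)\operatorname{Var}(ur_j+sy_j)=b^2u^2+\bar vs^2$. Averaging over the $\delta_j$ shows that both products in $\Delta$ have $L^2$ norm at most $e^{-c(b^2u^2+s^2)}$. This proves the first bound in (A8).

Let $d_j=\alpha_j(u,s)-\alpha_j(u,0)\alpha_j(0,s)$. It is the covariance of $e^{iur_j}$ and $e^{isy_j}$, so $|d_j|\le|us|b_j\sigma_j$. Expanding both exponentials to first order and using $|y_j|\le2\varepsilon$ gives
$$d_j=-us\,\mathbb E[r_jy_j]+O(\varepsilon e_j),\qquad e_j=|u|s^2b_j\sigma_j+u^2|s|b_j^2 .$$
Also $|d_j|(u^2b_j^2+s^2\sigma_j^2)\le C\varepsilon e_j$. Therefore the logarithm of the ratio of the two products in $\Delta$ is
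$$-us\sum_j\delta_j\mathbb E[r_jy_j]+O\big(\varepsilon(b|u|s^2+b^2u^2|s|)\big).$$
By Lemma A2(b), the random sum has mean zero and variance at most $\varepsilon^2b^2$. The second bound in (A8) now follows from the Cauchy–Schwarz inequality and
$$|e^z-e^{z'}|\le|z-z'|\max\{|e^z|,|e^{z'}|\}.$$

Next, $\mathbb E|\chi_{\mathcal F}(t)|\le e^{-\psi_B(t)/2}$ for all $t$. Lemma A2(c) gives the first bound in (A9), and hence $\mathbb E\Delta\le2L^6$. By (A10), $\Delta$ is also the modulus of the conditional covariance of $e^{iu\sum\delta_jr_j}$ and $e^{is\sum\delta_jy_j}$. Thus $\mathbb E\Delta\le b|u|\le CD|u|/U$. The geometric mean of these two bounds completes the proof. ∎

**Lemma A4.** *Let*
$$\Xi=\frac1{2\pi}\int_{|s|\le\omega/2}e^{-isx}\chi_{\mathcal F}(s)\,\mathrm ds-\sum_lc_l(x)\chi_{\mathcal F}(s_l).$$
*Then $\mathbb E|\Xi|\le C(\varepsilon+d(x))$.*

**Proof.** Let $M=\mathbb E[S\mid\mathcal F]$ and $\Sigma=\operatorname{Var}(S\mid\mathcal F)=\sum_j\delta_j\sigma_j^2$.

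The variable $M$ is a sum of independent centered terms. Their total variance is $1-\bar v\le2\rho^2$, and their third absolute moments sum to at most $L$. Truncate these terms at $1$. This alters $M$ with probability at most $L$ and shifts its mean by at most $L$. Rosenthal's inequality, or Jensen's inequality when $q\le2$, then gives
$$\mathbb E\min\{1,|M|^q\}\le C(\rho^q+L)\le C\varepsilon .$$

The terms of $\Sigma$ are at most $\rho^2$, and $\operatorname{Var}\Sigma\le\varepsilon^2\rho^2\le\rho^4$ by (A2). Bernstein's inequality gives $\mathbb E|1-\Sigma|^k\le C_k\rho^{2k}$ for each $k>0$. In particular,
$$\mathbb E|1-\Sigma|^{q/2}\le C\varepsilon,\qquad\mathbb P[\Sigma<1/4]\le C\varepsilon^2.$$

By (A9), the range $|s|>s_0$ contributes at most $\omega L^6\le\varepsilon$ to $\mathbb E|\Xi|$. The rest of $\Xi$ is $O(1/\varepsilon)$, so the event $\Sigma<1/4$ contributes $O(\varepsilon)$. On its complement, $1/4\le\Sigma\le2$, and Taylor's formula gives
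$$\big|\chi_{\mathcal F}(s)-e^{isM-\Sigma s^2/2}\big|\le C\varepsilon|s|^3e^{-cs^2}\qquad(|s|\le s_0).$$
Up to $O(\varepsilon)$, it remains to bound the quadrature error for this Gaussian function on the whole line.

For $q=1$, that error is the difference between two Gaussian densities. It is at most $C\min\{1,|M|+|1-\Sigma|^{1/2}\}$.

For $q=2J$, it equals
$$\frac1{\sqrt{2\pi}}\Big(\mathbb EG(\zeta)-\sum_lw_lG(s_l)\Big),\qquad G(s)=e^{is(M-x)+(1-\Sigma)s^2/2}.$$
Put $y=|M-x|+|1-\Sigma|^{1/2}$. The Taylor coefficients of $G$ are dominated by those of $e^{ys+y^2s^2/2}$, and the rule is exact below degree $q$. The error is therefore $O(y^q)$ when $y\le1/2$, and it is always bounded. Taking expectations completes the proof. ∎

**Step 1: Concentration.** By (A4) and (A5), the set $\{|t|\le U:\psi(t)\le\Lambda\}$ is covered by at most $4U/T$ intervals of length $8\sqrt\Lambda$. Each contains at most one point of $\omega\mathbb Z$. Elsewhere in $[-U,U]$, $|\chi|\le L^6$. Hence
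$$\frac1U\int_{-U}^U|\chi|+\frac1U\sum_{u\in\omega\mathbb Z,\ |u|\le U}|\chi(u)|\le\frac{C\sqrt\Lambda}T=CL\varepsilon\Lambda^2 .\tag{A11}$$
Majorize the indicator of an interval of length $1/U$ by a multiple of the Fejér kernel with spectrum in $[-U,U]$. By (A11), the law of $S$ gives that interval mass $O(L\varepsilon\Lambda^2)$. By Poisson summation, the same holds for the measure $h\sum_k\mathbb P[S+kh\in\cdot\,]$.

**Step 2: Smoothing.** Let $k_U$ be the probability density proportional to $(\sin(Uy/32)/y)^4$. Its Fourier transform vanishes outside $[-U/8,U/8]$ and is $C/U$-Lipschitz. Its tails give
$$|f_\tau-f_\tau*k_U|(y)\le C\int(1+U|y-z|)^{-3}\,|\mathrm df_\tau|(z).$$
By Step 1 and (A1), replacing $f_\tau$ and $g_{\tau,h}$ by their convolutions with $k_U$ costs $O(L\varepsilon\Lambda^2)$.

Put $H(t)=\hat k_U(t)/(\tau+it)$ and $\mathcal U=\{u\in\omega\mathbb Z:0<|u|\le U/8\}$. After this replacement, $\mathbb Ef_\tau(S-x)$ and $\Pi(x)$ become, respectively,
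$$\frac1{2\pi}\int H(t)e^{-itx}\chi(t)\,\mathrm dt\qquad\text{and}\qquad\sum_{u\in\mathcal U}H(u)e^{-iux}\sum_lc_l(x)\chi(u+s_l).$$
Note that $|H(t)|\le1/|t|$ and $|H'(t)|\le C/t^2$.

**Step 3: Cells.** Divide the integral into the cells $u+[-\omega/2,\omega/2]$, with $u\in\omega\mathbb Z$.

- The cell $u=0$ gives $I(x)+O(1/T)$. On $|t|\le t_0/4$, use $|\hat k_U(t)-1|\le C|t|/U$ and (A4). On the rest of the cell within the support of $H$, one has $|\chi|\le L^6$ and $|t|\le2T$. This finishes case (I).
- In cells with $|u|>U/8$, one has $|t|>U/16$. By (A11), these cells contribute $O(L\varepsilon\Lambda^2)$.
- For $u\in\mathcal U$, replace $H(u+s)$ by $H(u)$. By the first bounds in (A8) and (A9), the total cost is $C\sum_{u\in\mathcal U} u^{-2}\le CL^2$.

It remains to bound
$$\sum_{u\in\mathcal U}H(u)e^{-iux}\Big(\frac1{2\pi}\int_{|s|\le\omega/2}e^{-isx}\chi(u+s)\,\mathrm ds-\sum_lc_l(x)\chi(u+s_l)\Big).\tag{A12}$$

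**Step 4: Factorization.** Replace each $\chi(u+s)$ in (A12) by $\mathbb E[\chi_{\mathcal F}(u)\chi_{\mathcal F}(s)]$. By Lemma A3, the cost is at most
$$C\varepsilon\sum_{u\in\mathcal U}b\,e^{-cb^2u^2}+C\omega L^3\sqrt{D/U}\sum_{u\in\mathcal U}|u|^{-1/2}\le\frac{C\varepsilon}\omega+CL^3\sqrt D\le CL\varepsilon .$$
The result of the replacement is $\mathbb E[\Gamma\,\Xi]$, where
$$\Gamma=\sum_{u\in\mathcal U}H(u)e^{-iux}\chi_{\mathcal F}(u)=\mathbb E\big[(g_{\tau,h}*k_U)(S-x)\mid\mathcal F\big].$$
By (A1), $|\Gamma|\le2h\le CL$, however large $U$ is. Lemma A4 now gives the required bound.

**Step 5: Removal of the assumption on $\psi$.** Multiply all $Z_j$ by $\sqrt{1-\delta^2}$, and append $\lceil\Lambda\rceil+1$ i.i.d. centered Gaussian summands of total variance $\delta^2$. For small $\delta$, the moment hypotheses hold with the same $L$, and $\psi(t)>\Lambda$ for large $t$.

The resulting periods lie in the compact set $\{0\}\cup[2\pi/(3T),CL]$. They converge to some $h$ along a sequence $\delta\to0$. By bounded convergence, the inequality passes to the limit for all $x$ outside a countable set. All its terms are right-continuous in $x$, so it holds for every $x$. ∎

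## Appendix D. Proof of Theorem 3

**(a)** Let $q=2J$, $N=\lceil n^{\gamma/2}\rceil$ and $p=N^2/n$. Let $D$ be an odd integer nearest to $n^{1/2}N^{-1-1/q}$, a quantity that tends to infinity. Let the tilted law be symmetric, with mass $1-p$ on $\{\pm1\}$ and mass $p$ on $\{\pm(D+2/N)\}$. The original law is obtained by the inverse tilt. Then $pD^m=O(1)$, $\sigma^2/n\to1$, and
$$\rho\triangleq N(D+2/N)/\sigma\sim N^{-1/q}.$$

Use the normalization of Appendix A, with $\tau=\sigma$. Put $t_1=\pi\sigma$ and $t_2=Nt_1$. Since $D$ is odd and $n$ is even, $\chi(t_2+s)=\chi(s)$ and
$$\chi(t_1+s)=\Big((1-p)\cos\frac s\sigma+p\cos\frac{2\pi+\rho s}N\Big)^n .$$
Taylor's formula gives, for $|s|\le4N$ and $j=1,2$,
$$\chi(t_j+s)=A_je^{-(s+b_j)^2/2}+O(N^{-2}e^{-cs^2}),$$
where $A_1=e^{-2\pi^2(1-\rho^2)}$, $b_1=2\pi\rho$, $A_2=1$ and $b_2=0$.

Let $E(x)=\mathbb Ef_\tau(S-x)-\mathbb Ef_\tau(\zeta-x)-\Pi(x)$. Suppose that, for a small constant $\delta$, the normalized frequency satisfies $\omega\ge N/\delta$ and
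$$|E(x)|\le\delta n^{-1/2}(N^{-1}+|x|^q)\qquad\text{for all }x.$$
It suffices to derive a contradiction.

Let $k(x)=Nk_0(Nx)$, where $\hat k_0$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then
$$\Big|\int E(x)e^{it_jx}k(x)\,\mathrm dx\Big|\le C\delta n^{-1/2}N^{-1}.$$
Multiply by $\sqrt{2\pi}(\tau+it_j)/A_j$. The first two terms of $E$ together contribute $1+O(N^{-2}+n^{-1/2})$. Call the contribution of $\Pi$ to the integral $P_j$. Then
$$|1-P_1|\le\frac{C\delta+o(1)}N,\qquad|1-P_2|\le C\delta+o(1).\tag{A13}$$

At most one point $t_j+y_j\in\omega\mathbb Z$ has $|y_j|\le3N$. If there is none, then $P_j=0$, which contradicts (A13). So there is one, and
$$P_j=\big(1+O(|y_j|/\sqrt n)\big)\sum_lw_le^{s_l^2/2}e^{-(y_j+b_j+s_l)^2/2}\,\hat k(y_j+s_l)+O(N^{-2}).$$
By (A13), $|y_j|\le C_1$, where $C_1$ depends only on $J$. The number $y_2-Ny_1$ belongs to $\omega\mathbb Z$ and has modulus at most $C_1(N+1)<\omega$. It is therefore zero, so
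$$|y_1|\le C_1/N=o(\rho).$$

The error of the Gauss–Hermite rule on $s^{2J}$ is $J!$. Hence, with $y=y_1+2\pi\rho$,
$$1-e^{-y^2/2}\sum_lw_le^{-ys_l}\sim\frac{J!}{(2J)!}\,y^{2J}\ge\frac cN .$$
This contradicts (A13) when $\delta$ is small.

**(b)** Take $q=1$, $m=4$, $\gamma=1/3$ and $\tau=0$. Let $D$ be an odd integer nearest to $An^{1/2}N^{-2}$, where $A$ is a large constant, so that $\rho\sim A/N$. By symmetry, $\kappa_3=0$. Suppose that $|E|\le\delta n^{-1/2}N^{-1}$, and repeat the argument with $k(x-1)$ in place of $k(x)$.

The Fourier transform of $\phi(x)k(x-1)$ is bounded. It is $O(e^{-cy^2})$ for $|y|\ge3N$, and it equals $\phi(1)e^{-iy}+O(e^{-cN^2})$ for bounded $y$. As before, $|y_1|\le C_1/N$, with $C_1$ independent of $A$. The test at $t_1$ now gives
$$\big|e^{ib_1}-e^{-iy_1}e^{-(y_1+b_1)^2/2}\big|\le\frac{C\delta+o(1)}N .$$
The left-hand side is at least $(2\pi A-C_1-o(1))/N$, which is a contradiction for large $A$. ∎

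## Appendix E. Proof of Theorem 4

Constants here depend only on $\kappa$. Let $Z$ be $\iota$ standardized under the tilted law, and let $\chi$ be its characteristic function. Then $\mathbb EZ^4\le C$. For $z=\theta+it$,
$$\min\{1,e^{-y}\}=\frac1{2\pi}\int\frac{e^{zy}}{-z(1+z)}\,\mathrm dt .$$
Put $E_0=\varphi(\theta)^ne^{-\theta a}$. After rescaling $t$,
$$T(a)=\frac{E_0}{2\pi}\int H(t)\chi(t)^n\,\mathrm dt,\qquad H(t)=\frac{-1}{\sqrt V\,z(1+z)},\quad z=\theta+\frac{it}{\sqrt V}.$$
Here $|H|+|H'|\le C/(1+t^2)$. Let $\mathcal P$ be the set of $t$ for which $z\in\mathcal Z$.

Fix any $t$ with $\delta^2\triangleq1-|\chi(t)|\le n^{-1/2}$, and put $W=e^{itZ}/\chi(t)$. Then $\mathbb EW=1$ and $\mathbb E|W-1|^2\le C\delta^2$. On a fixed interval $|s|\le c_0$, the function
$$G(s)=\ln\frac{\chi(t+s)}{\chi(t)}=\ln\mathbb E[We^{isZ}]$$
satisfies
$$G'(0)=i\,\mathbb E[ZW]=O(\delta),\qquad G''(0)=-1+O(\delta),\qquad|G'''|\le C .$$
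For small $c_0$ and large $n$, $\operatorname{Re}G''\le-1/2$ on this interval. Thus $\operatorname{Re}G$ has exactly one local maximum there, at $s=O(\delta)$. It follows that the points of $\mathcal P$ are at least $c_0$ apart. It also follows that $|\chi|^n\le e^{-\sqrt n}$ outside their $c_0/2$-neighbourhoods.

Now let $t\in\mathcal P$. Then $\operatorname{Re}G'(0)=0$, so $\mathbb E[ZW]$ is real. Write $W=e^{i\vartheta}/|\chi(t)|$, so that $\mathbb E[1-\cos\vartheta]=\delta^2$. By Hölder's inequality,
$$|\mathbb E[ZW]|=\frac{|\mathbb E[Z(1-\cos\vartheta)]|}{|\chi(t)|}\le C\delta^{3/2}.$$
Hence, for a real $b$ with $b^2\le Cn\delta^3$,
$$nG(y/\sqrt n)=iby-y^2/2+O\big(\delta y^2+|y|^3/\sqrt n\big),$$
and the real part of the left-hand side is at most $-y^2/4$. Therefore
$$\int_{|s|\le c_0/2}H(t+s)\chi(t+s)^n\,\mathrm ds=\sqrt{\frac{2\pi}n}\,\chi(t)^n\Big(H(t)+O\Big(\frac{n\delta^3+\delta+n^{-1/2}}{1+t^2}\Big)\Big).$$

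One has $|\chi(t)|^n\le e^{-n\delta^2}$ and $(n\delta^3+\delta)e^{-n\delta^2}\le Cn^{-1/2}$. Summing over the separated set $\mathcal P$ gives absolute convergence and
$$|T(a)-\tilde T(a)|\le CE_0/n.$$
Finally, Corollary 1 gives $\mathbb P[X_n<a]\ge cE_0/\sqrt n$. ∎
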